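# A SHORT PROOF OF THE FLORENS–SIMONI THEOREM ON REGULARIZED POSTERIORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Florens and Simoni proved frequentist consistency, with a rate, for the Tikhonov regularized posterior of a linear inverse problem in Hilbert spaces. We derive their theorem from one completion of squares. As they do, we assume that the true signal differs from the prior mean by an element of the reproducing kernel Hilbert space of the prior, and that an injectivity condition holds. The identity bounds the whole frequentist risk by a multiple of the trace of the regularized variance, and it bounds this trace by the error of a spectral cut-off. Consistency follows whenever the regularization parameter and the norm of the noise covariance tend to zero, at any relative speed. Under their summability condition on the prior, we obtain a sharper rate without their source condition.

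*Key words and phrases:* Gaussian priors, inverse problems, posterior consistency, spectral cut-off, Tikhonov regularization.

## 1. Introduction

Consider the recovery of a signal $x\in\mathcal X$ from the observation

$$\hat Y=Kx+U\in\mathcal Y. \tag{1.1}$$

Here $\mathcal X$ and $\mathcal Y$ are real separable Hilbert spaces of infinite dimension, $K$ is a known bounded linear operator, and the noise $U$ has covariance $\Sigma_n$. Under a gaussian prior with covariance $\Omega_0$, the formal posterior moments involve the inverse of the compact operator $\Sigma_n+K\Omega_0K^*$. Florens and Simoni (FS hereafter) add $\alpha_nI$ to this operator before inverting it. They call the resulting gaussian measure the *regularized posterior distribution*. Their main result, Theorem 4 of their preprint, says that this measure concentrates around the true signal and gives a rate.

The only proof of that theorem known to us is the one in FS, which treats $\Sigma_n$ as a perturbation. It splits the error of the mean into four terms and the variance into two. Three of these six terms contain the difference between the regularized inverses with and without $\Sigma_n$. Their estimation produces conditions linking $\alpha_n$ to $\Sigma_n$, and the rate for the bias comes from Tikhonov theory under a source condition.

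Related work studies the exact posterior under additional structure. Knapik, van der Vaart and van Zanten (2011) and Agapiou and Mathé (2014) obtain rates for commuting operators. Agapiou, Larsson and Stuart (2013) and Mathé (2018) replace commutation by norm equivalences and use interpolation. The theorem of FS assumes no such link between the noise covariance and the other operators.

Our proof evaluates one quadratic identity at two operators. The first evaluation shows that the trace of the regularized variance controls the squared bias and the sampling variance together. The second bounds that trace. No difference of inverses, source condition or separate rate for the bias is needed.

The ingredients have precedents.

- The identity is the Gauss–Markov completion of squares, known in filtering through the Joseph form of the covariance update (Bucy and Joseph (1968)). FS mention the associated minimum property in their Section 3.1 to motivate the estimator, but do not use it in their proofs.
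- The domination of the sampling variance by the trace of the posterior variance is due to Lin, Lu and Mathé (2015); see Agapiou and Mathé (2014, Proposition 2.1). This is the closest earlier argument. In Agapiou and Mathé (2014) and Mathé (2018) it is followed by a separate analysis of the bias.
- Our treatment of the bias is an operator version of a fact from gaussian process regression: the posterior variance bounds the squared error over the unit ball of the reproducing kernel Hilbert space. See Kanagawa, Hennig, Sejdinovic and Sriperumbudur (2018, Section 3.4).

Our contribution is to show that these facts, together with a spectral cut-off, give the whole theorem of FS in a stronger form.

Section 2 lists the assumptions. Section 3 defines the regularized posterior and states the identity. Section 4 gives the main theorem, and then recovers the rates of FS for the two moments (their Theorems 2 and 3). Appendix A contains the proofs. We always take $\alpha_n>0$. We do not study the exact posterior or the second, Hilbert scale, procedure of FS.

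## 2. The Model

### 2.1 Sampling distribution

The data are generated by (1.1) at a fixed value $x_*$. Their law is $P^{x_*}$, and $\mathbb E$ denotes expectation under it.

**Assumption 1.** *$U$ is centered, $\mathbb E\|U\|^2<\infty$, and $U$ has covariance operator $\Sigma_n$.*

Thus $\Sigma_n$ is nonnegative and $\|\Sigma_n\|\le\operatorname{tr}\Sigma_n<\infty$. FS also take $U$ gaussian and $K$ compact. We use neither property.

### 2.2 Prior and identification

The remaining assumptions are those of FS, with the same numbers.

**Assumption 2.** *The prior is gaussian, with mean $x_0$ and trace-class covariance $\Omega_0$, both independent of $n$.*

**Assumption 3.** *$x_*-x_0=\Omega_0^{1/2}\delta_*$ for some $\delta_*\in\mathcal X$.*

**Assumption 4.** *$T:=K\Omega_0^{1/2}$ is injective.*

Since $T$ is compact and injective, $\mathcal X$ has an orthonormal basis $(\varphi_j)$ with $T^*T\varphi_j=\rho_j^2\varphi_j$, where $\rho_j>0$ and $\rho_j\to0$. The vectors $\psi_j=T\varphi_j/\rho_j$ are orthonormal in $\mathcal Y$. We put

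$$\omega_j=\langle\Omega_0\varphi_j,\varphi_j\rangle=\|\Omega_0^{1/2}\varphi_j\|^2,\qquad h(t)=\sum_j\omega_j\min\Big(1,\frac t{\rho_j^2}\Big)\quad(t>0).$$

Because $\sum_j\omega_j=\operatorname{tr}\Omega_0<\infty$, dominated convergence gives

$$h(t)\to0\quad\text{as }t\to0. \tag{2.1}$$

## 3. The Regularized Posterior Distribution

For $\alpha_n>0$ let

$$S=\alpha_nI+\Sigma_n,\qquad C=S+TT^*=\alpha_nI+\Sigma_n+K\Omega_0K^*.$$

Since $C\ge\alpha_nI$, the inverse $C^{-1}$ is bounded. Following FS, set $A_\alpha=\Omega_0K^*C^{-1}$. The regularized posterior $\mu_\alpha^{\hat Y}$ is the gaussian measure with mean and variance

$$\mathbb E_\alpha(x|\hat Y)=x_0+A_\alpha(\hat Y-Kx_0),\qquad V_\alpha=\Omega_0-A_\alpha K\Omega_0 .$$

All our results come from the following identity.

**Lemma 1.** *For every bounded linear $B:\mathcal Y\to\mathcal X$,*

$$(\Omega_0^{1/2}-BT)(\Omega_0^{1/2}-BT)^*+BSB^*=V_\alpha+(B-A_\alpha)C(B-A_\alpha)^*. \tag{3.1}$$

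Write $M(B)$ for the left side. Then $V_\alpha=M(A_\alpha)\le M(B)$ for every $B$. In particular $0\le V_\alpha\le M(0)=\Omega_0$, so $V_\alpha$ is a trace-class covariance and $\mu_\alpha^{\hat Y}$ is well defined.

## 4. Asymptotic Analysis

We measure concentration by the risk

$$R_n=\mathbb E\int\|x-x_*\|^2\,\mu_\alpha^{\hat Y}(dx)=\mathbb E\|\mathbb E_\alpha(x|\hat Y)-x_*\|^2+\operatorname{tr}V_\alpha, \tag{4.1}$$

and we write $\tau_n=\alpha_n+\|\Sigma_n\|$.

**Theorem 1.** *Under Assumptions 1–4, for every $n$ and every $\alpha_n>0$,*

$$R_n\le(2+\|\delta_*\|^2)\operatorname{tr}V_\alpha\qquad\text{and}\qquad\operatorname{tr}V_\alpha\le h(\tau_n). \tag{4.2}$$

*(i) If $\alpha_n\to0$ and $\|\Sigma_n\|\to0$, then $R_n\to0$. Moreover $\mu_\alpha^{\hat Y}\{\|x-x_*\|\ge\varepsilon_n\}\to0$ in $P^{x_*}$-probability for every positive sequence with $h(\tau_n)/\varepsilon_n^2\to0$, for instance the null sequence $\varepsilon_n=h(\tau_n)^{1/4}$.*

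*(ii) If $c_\kappa:=\sum_j\omega_j\rho_j^{-2\kappa}<\infty$ for some $\kappa>0$, then necessarily $\kappa<1$, and for every $\varepsilon>0$,*

$$\mathbb E\,\mu_\alpha^{\hat Y}\{\|x-x_*\|\ge\varepsilon\}\le(2+\|\delta_*\|^2)\,c_\kappa\,\frac{\tau_n^\kappa}{\varepsilon^2}. \tag{4.3}$$

The main theorem of FS is a special case. To state it, let $\Phi_\beta$ be the range of $(T^*T)^{\beta/2}$.

**Corollary 1** (Theorem 4 of FS). *Let Assumptions 1–4 hold, with $c_\kappa<\infty$ for some $\kappa>0$. Suppose that $\alpha_n\to0$, $\alpha_n^{-1}\operatorname{tr}\Sigma_n\to0$ and $\alpha_n^{-3}\|\Sigma_n\|^2=\mathcal O(1)$. Then there is a sequence $\varepsilon_n\to0$ such that $\mu_\alpha^{\hat Y}\{\|x-x_*\|\ge\varepsilon_n\}\to0$ in $P^{x_*}$-probability. If also $\delta_*\in\Phi_\beta$ with $\beta>0$, then for every positive sequence $\varepsilon_n$,*

$$\mu_\alpha^{\hat Y}\{\|x-x_*\|\ge\varepsilon_n\}=\frac1{\varepsilon_n^2}\,\mathcal O_p\Big(\alpha_n^{\beta}+\frac{\|\Sigma_n\|^2}{\alpha_n^4}\alpha_n^{(\beta+1)\wedge2}+\frac{\operatorname{tr}\Sigma_n}{\alpha_n}+\alpha_n^\kappa\Big). \tag{4.4}$$

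The proof shows that the first two terms of (4.4) can be deleted. The source condition $\delta_*\in\Phi_\beta$ and the condition on $\alpha_n^{-3}\|\Sigma_n\|^2$ are not used.

Theorem 1 also permits a smaller $\alpha_n$ than FS do. If $c_\kappa<\infty$ and $0<\alpha_n=\mathcal O(\|\Sigma_n\|)$, then (4.3) gives the contraction rate $\|\Sigma_n\|^{\kappa/2}$. The rate derived in FS is $\|\Sigma_n\|^{m/(2m+2)}$ with $m=\beta\wedge\kappa$, which is slower for every $\beta$.

### 4.1 The regularized mean and variance

By (4.1) and (4.2), the mean converges to $x_*$ in quadratic mean and $\|V_\alpha\|\to0$ as soon as $\tau_n\to0$. This contains the convergence statements in Theorems 2 and 3 of FS.

Those theorems also give rates in terms of $\beta$, without assuming $c_\kappa<\infty$. Corollary 1 does not need these rates, but they too follow from Lemma 1.

**Theorem 2.** *Let Assumptions 1–4 hold and let $\beta>0$. The constants $c$ below do not depend on $\alpha_n$ or $\Sigma_n$.*

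*(i) If $\delta_*\in\Phi_\beta$, then $\mathbb E\|\mathbb E_\alpha(x|\hat Y)-x_*\|^2\le c\,(\alpha_n^{\beta\wedge2}+\alpha_n^{-1}\operatorname{tr}\Sigma_n)$.*

*(ii) If $\varphi\in\mathcal X$ and $\Omega_0^{1/2}\varphi\in\Phi_\beta$, then $\|V_\alpha\varphi\|^2\le c\,(\alpha_n^{\beta\wedge2}+\alpha_n^{-2}\|\Sigma_n\|^2)$.*

*(iii) $\operatorname{tr}V_\alpha\ge h(\alpha_n)/2$.*

Part (i) is the bound in Theorem 2 of FS with the term $\alpha_n^{-4}\|\Sigma_n\|^2\alpha_n^{(\beta+1)\wedge2}$ removed. For $\alpha_n\le1$ that term is at least $\alpha_n^{-2}\|\Sigma_n\|^2$. Hence part (ii) implies the bound in their Theorem 3, where by their convention $\beta$ is truncated at 2. None of the statements about $V_\alpha$ alone uses Assumption 3.

Part (iii) shows that the short argument loses only a constant factor when $\|\Sigma_n\|=\mathcal O(\alpha_n)$, as is the case under the hypotheses of FS. Indeed $h(\tau_n)\le(\tau_n/\alpha_n)h(\alpha_n)$, so $R_n$ is then of exact order $h(\alpha_n)$.

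## Appendix A

Besides the spectral theorem and the monotonicity of the trace, we use two elementary facts.

- A Hilbert–Schmidt operator $G$ satisfies $\|G\|^2\le\operatorname{tr}GG^*=\sum_j\|Ge_j\|^2$ for any orthonormal basis $(e_j)$ of its domain.
- If $Z$ is centered with trace-class covariance $Q$, then $\mathbb E\|v+Z\|^2=\|v\|^2+\operatorname{tr}Q$. This also gives the equality in (4.1).

### Proof of Lemma 1

By definition $\Omega_0^{1/2}T^*=A_\alpha C$, so $V_\alpha=\Omega_0-A_\alpha CA_\alpha^*$. Both sides of (3.1) therefore expand to

$$\Omega_0-A_\alpha CB^*-BCA_\alpha^*+BCB^*.\qquad\square$$

### Proof of Theorem 1

*First choice: $B=A_\alpha$.* With $D=\Omega_0^{1/2}-A_\alpha T$, Lemma 1 reads $V_\alpha=DD^*+A_\alpha SA_\alpha^*$. By Assumption 3,

$$\mathbb E_\alpha(x|\hat Y)-x_*=-D\delta_*+A_\alpha U. \tag{A.1}$$

Since $\Sigma_n\le S$, both $DD^*$ and $A_\alpha\Sigma_nA_\alpha^*$ are at most $V_\alpha$. Hence

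$$\mathbb E\|\mathbb E_\alpha(x|\hat Y)-x_*\|^2=\|D\delta_*\|^2+\operatorname{tr}(A_\alpha\Sigma_nA_\alpha^*)\le(\|\delta_*\|^2+1)\operatorname{tr}V_\alpha .$$

Adding $\operatorname{tr}V_\alpha$ gives the first inequality in (4.2).

*Second choice: a spectral cut-off.* Define the finite-rank operator

$$By=\sum_{j:\,\rho_j^2>\tau_n}\rho_j^{-1}\langle y,\psi_j\rangle\,\Omega_0^{1/2}\varphi_j .$$

The vector $(\Omega_0^{1/2}-BT)\varphi_j$ is $0$ if $\rho_j^2>\tau_n$, and is $\Omega_0^{1/2}\varphi_j$ otherwise. Since $V_\alpha\le M(B)$ and $S\le\tau_nI$,

$$\operatorname{tr}V_\alpha\le\sum_j\|(\Omega_0^{1/2}-BT)\varphi_j\|^2+\tau_n\operatorname{tr}BB^*=\sum_{\rho_j^2\le\tau_n}\omega_j+\tau_n\sum_{\rho_j^2>\tau_n}\frac{\omega_j}{\rho_j^2}=h(\tau_n).$$

This completes (4.2).

*Conclusion.* Markov's inequality gives $\mathbb E\,\mu_\alpha^{\hat Y}\{\|x-x_*\|\ge\varepsilon\}\le R_n/\varepsilon^2$. Together with (2.1) and (4.2), this proves (i).

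For (ii), we have $\rho_j^2=\|K\Omega_0^{1/2}\varphi_j\|^2\le\|K\|^2\omega_j$. Thus $\rho_j^{2-2\kappa}\le\|K\|^2\omega_j\rho_j^{-2\kappa}\to0$. Since $\rho_j\to0$, this forces $\kappa<1$. Then $\min(1,u)\le u^\kappa$ for all $u>0$, so $h(\tau_n)\le c_\kappa\tau_n^\kappa$, and (4.3) follows. $\square$

### Proof of Corollary 1

The hypotheses imply $\tau_n\to0$, so the first claim is Theorem 1(i). Once $\alpha_n\le1$, the inequality $\kappa<1$ gives

$$\tau_n^\kappa\le\alpha_n^\kappa\Big(1+\frac{\|\Sigma_n\|}{\alpha_n}\Big)\le\alpha_n^\kappa+\frac{\operatorname{tr}\Sigma_n}{\alpha_n}.$$

So (4.3) gives the bound (4.4) in expectation, and hence in probability. $\square$

### Proof of Theorem 2

Let $\bar A,\bar D,\bar V,\bar M$ denote $A_\alpha,D,V_\alpha,M$ computed with $\Sigma_n$ replaced by $0$ and the same $\alpha_n$. Put $\Delta=A_\alpha-\bar A$. We have $M(B)=\bar M(B)+B\Sigma_nB^*$, and Lemma 1 applied to $\bar M$ gives $\bar M(A_\alpha)\ge\bar V+\Delta TT^*\Delta^*$. Therefore $V_\alpha=M(A_\alpha)\le M(\bar A)$ yields

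$$0\le\Delta TT^*\Delta^*+A_\alpha\Sigma_nA_\alpha^*\le V_\alpha-\bar V\le\bar A\Sigma_n\bar A^*. \tag{A.2}$$

The barred operators are explicit. The operator $T^*(\alpha_nI+TT^*)^{-1}$ sends $\psi_j$ to $\rho_j(\alpha_n+\rho_j^2)^{-1}\varphi_j$ and vanishes on the orthogonal complement of the $\psi_j$. Consequently

$$\|\bar A\|^2\le\frac{\|\Omega_0\|}{4\alpha_n},\qquad\bar D=\Omega_0^{1/2}W,\qquad\bar V=\bar D\,\Omega_0^{1/2},\qquad\text{where } W\varphi_j=\frac{\alpha_n}{\alpha_n+\rho_j^2}\varphi_j .$$

Let $b=\beta\wedge2$. Any $u\in\Phi_\beta$ can be written $u=(T^*T)^{b/2}w$ with $w\in\mathcal X$. Since $\alpha_n/(\alpha_n+\rho_j^2)\le\min(1,\alpha_n/\rho_j^2)\le(\alpha_n/\rho_j^2)^{b/2}$, we get

$$\|\bar Du\|^2\le\|\Omega_0\|\,\|w\|^2\alpha_n^{b}. \tag{A.3}$$

(i) We have $D=\bar D-\Delta T$. By (A.1) and (A.2),

$$\begin{aligned}\mathbb E\|\mathbb E_\alpha(x|\hat Y)-x_*\|^2&\le2\|\bar D\delta_*\|^2+2\|\Delta T\delta_*\|^2+\operatorname{tr}(A_\alpha\Sigma_nA_\alpha^*)\\&\le2\|\bar D\delta_*\|^2+(2\|\delta_*\|^2+1)\operatorname{tr}(\bar A\Sigma_n\bar A^*).\end{aligned}$$

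The last trace is at most $\|\Omega_0\|\operatorname{tr}\Sigma_n/(4\alpha_n)$. Now apply (A.3) with $u=\delta_*$.

(ii) By (A.2), $\|V_\alpha-\bar V\|\le\|\bar A\|^2\|\Sigma_n\|$. Hence

$$\|V_\alpha\varphi\|\le\|\bar D\,\Omega_0^{1/2}\varphi\|+\frac{\|\Omega_0\|\,\|\Sigma_n\|}{4\alpha_n}\|\varphi\|.$$

Now apply (A.3) with $u=\Omega_0^{1/2}\varphi$.

(iii) By (A.2),

$$\operatorname{tr}V_\alpha\ge\operatorname{tr}\bar V=\sum_j\|\Omega_0^{1/2}W^{1/2}\varphi_j\|^2=\sum_j\frac{\alpha_n\,\omega_j}{\alpha_n+\rho_j^2}\ge\frac{h(\alpha_n)}2.\qquad\square$$

## References

Agapiou, S., Larsson, S. and Stuart, A.M. (2013). Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. *Stochastic Process. Appl.* **123**, 3828–3860.

Agapiou, S. and Mathé, P. (2014). Preconditioning the prior to overcome saturation in Bayesian inverse problems. arXiv:1409.6496.

Bucy, R.S. and Joseph, P.D. (1968). *Filtering for stochastic processes with applications to guidance*, Interscience, New York.

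Florens, J.P. and Simoni, A. Regularized posterior in linear ill-posed inverse problems. Preprint, Toulouse School of Economics. All numbering and comparisons above refer to this text. Journal version (2012): Regularized posteriors in linear ill-posed inverse problems. *Scand. J. Statist.* **39**, 214–235.

Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B.K. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.

Knapik, B.T., van der Vaart, A.W. and van Zanten, J.H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39**, 2626–2657.

Lin, K., Lu, S. and Mathé, P. (2015). Oracle-type posterior contraction rates in Bayesian inverse problems. *Inverse Probl. Imaging* **9**, 895–915.

Mathé, P. (2018). Bayesian inverse problems with non-commuting operators. arXiv:1801.09540.
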